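# Planning on the Track-MDP: Near-Optimal Target Tracking with Controlled Sensing in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Track-MDP formulation turns target tracking with controlled sensing into a Markov Decision Process (MDP) whose size is exponential in the number of sensors. This paper studies how closely its optimal policy can be approached in polynomial time when the motion model is known. For any Markov target on a grid of $n$ sensors, a deterministic polynomial-time algorithm is given whose combined tracking and energy cost is within a factor $O(\log^2 n)$ of optimal. In the general form of the guarantee, which also covers overlapping sensors, the approximation factor multiplies only the energy term. The factor improves to $O(\log n)$ in quasi-polynomial time, and to $2(T_{\max}+1)$ in polynomial time when the safe sensing parameter $T_{\max}$ is fixed. Conversely, planning on the grid is shown to be APX-hard. Under the Unique Games Conjecture, the factor $(T_{\max}+1)/4$ is NP-hard to achieve, and so is every constant factor when there is no safe sensing constraint. For overlapping sensors and fixed $T_{\max}$, the best polynomial-time factor is logarithmic unless P = NP.

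## I. Introduction

A target moves through a field of sensors according to a Markov chain. At each step a controller chooses which sensors to switch on. It pays for every active sensor and for every step in which it misses the target. This is the problem of target tracking with controlled sensing (TTCS). It is difficult because a detection both earns the present reward and tells the controller where to look next.

Atia, Veeravalli and Fuemmeler [2], following [3], posed TTCS as a Partially Observable Markov Decision Process (POMDP). They proposed point-based policies and policies based on the $\mathrm{Q}_{\mathrm{MDP}}$ heuristic [4]. Subramaniam, Gerogiannis, Hare and Veeravalli [1] showed that the POMDP has the same optimal value as an MDP, the Track-MDP, and listed polynomial-time planning among its benefits. That running time is polynomial in the size of the MDP, which has $2^n$ actions and more than $2^{n(T_{\max}+1)}$ states. To our knowledge, neither a nontrivial polynomial-time approximation guarantee nor a hardness result was known for TTCS.

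Results on related problems do not settle the question. General POMDPs are inapproximable [5], but those instances do not have the structure of TTCS. Quasi-polynomial planning for observable POMDPs [6] needs an observability condition that fails when sensors are off. Search theory [7] and evader interdiction [8] optimize a single detection, whereas a tracker must optimize an unbounded chain of detections. Sensor selection at design time is hard [9], but there the sensors are chosen only once.

In this work we give approximation algorithms and hardness results for TTCS. We borrow several tools:

- Treating the actions between two observations as one decision is implicit in [1] and explicit in [10].
- The ellipsoid method with approximate separation goes back to [11].
- The round-or-cut method and the threshold rounding in Lemma 9 follow [12]. Round-or-cut was recently used for fully observed submodular MDPs in [13].
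- Our marginal sensor values resemble those of [7], and the geometric decay argument follows the greedy covering analysis of [14].
- The layered graphs in our reductions are inspired by Lee's construction for length-bounded cuts [15].

The main new steps are Lemmas 6 and 8. Together they give linear inequalities that a shortest violating sensing plan must satisfy, although the objective is neither monotone nor submodular in the set of active sensors.

### A. Contributions

1. We compute in polynomial time a policy that does as well, up to a small additive error per step, as the optimal policy would with a polylogarithmically higher energy price. On the sensing grid we obtain an $O(\log^2 n)$-approximation for every $T_{\max}$, including $T_{\max}=\infty$.
2. For fixed $T_{\max}$, we show that the best polynomial-time factor on the grid is $\Theta(T_{\max})$, assuming the Unique Games Conjecture and P ≠ NP.
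3. For overlapping sensors and fixed $T_{\max}$, we show that the best polynomial-time factor is logarithmic, assuming only P ≠ NP.
4. We prove that solving the Track-MDP is NP-hard, even approximately, already for $T_{\max}=4$.

Section II states the problem. Sections III and IV introduce sensing plans and the algorithm. Section V gives the results, which are proved in the Appendix.

### B. Notation

We write $[n]=\{1,\dots,n\}$ and use $\mathbb 1\{\cdot\}$ for an indicator. Inequalities between arrays are entrywise, and $a\cdot a'$ is their inner product. For a nonnegative array $a=(a_{t,j})$, let $|a_t|=\sum_j a_{t,j}$ and $S_t(a)=\sum_{s\le t}|a_s|$. The sequence of these cumulative sums is $S(a)$.

## II. Problem Formulation

### A. Process and Observation Models

The target state $x_t$ is a Markov chain on $[n]\cup\{\dagger\}$. The terminal state $\dagger$ is absorbing and is reached almost surely, at a time $\zeta$. Let $P$ be the known transition matrix restricted to $[n]$. Put $\sigma(x)=\sum_{y\in[n]}P_{xy}$ and $L(u)=\mathbb E_u[\zeta]$. The initial state $x_0=u$ is known.

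There are $m$ sensors, and sensor $j$ has range $C_j\subseteq[n]$. For each step $t\ge1$, the controller uses its past observations to choose either a set $a_t\subseteq[m]$ or the *safe action*. It observes $x_t$ if $x_t$ is in the range of a sensor in $a_t$, if it took the safe action, or if $x_t=\dagger$. Otherwise it receives an erasure, which we call a *miss*.

### B. Tracking Cost

While $x_t\ne\dagger$, a miss costs $r$, each active sensor costs $c$, and the safe action costs $D$, where $r,c,D>0$. Let $J^\pi(u)$ be the expected total cost of policy $\pi$. The infinite horizon tracking reward of [1] equals $r(L(u)-1)-J^\pi(u)$, so the two objectives have the same optimal policies.

### C. Constraints and Assumptions

After $T_{\max}+1$ consecutive misses the safe action is compulsory. It may also be chosen earlier, and $T_{\max}=\infty$ is allowed. All data are rational.

The *sensing grid* is the case $m=n$, $C_j=\{j\}$ and $D=nc$, as in the experiments of [1], with $P$ arbitrary. There the safe action is the same as switching on every sensor. Taking $T_{\max}=\infty$ gives the model of [2, Sec. II-A]. Taking ranges that cover $[n]$, with $D=mc$, gives the overlapping model of [2, Sec. II-B.1].

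Let $J^*_\alpha(u)$ be the infimum of the cost over all history-dependent randomized policies when the sensor price is $\alpha c$, with $r$ and $D$ unchanged. Put $J^*=J^*_1$. For $\alpha\ge1$ we have $J^*_\alpha\le\alpha J^*$.

**Definition 1.** A policy $\pi$ is *$(\alpha,\varepsilon)$-optimal* if $J^\pi(u)\le J^*_\alpha(u)+\varepsilon L(u)$ for every $u$.

### D. An Example

Take the grid with $T_{\max}=\infty$, $c=1$ and $r=n-2$. The target jumps from its initial cell to a uniformly chosen other cell. It stays there, leaving the grid with probability $1/(n-1)$ per step.

No predicted probability reaches $c/r$, so $\mathrm{Q}_{\mathrm{MDP}}$ never senses and pays $r(n-1)$. Sensing the $n-1$ cells once and then following the target costs at most $2(n-1)$. Thus $\mathrm{Q}_{\mathrm{MDP}}$ can lose a factor $\Omega(n)$.

## III. Plans on the Track-MDP

Fix $\varepsilon>0$ and define

$$
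T=\min\{T_{\max}+1,\lceil D/\varepsilon\rceil\},\qquad K=\lceil\log_2(mT)\rceil+1,\qquad \Lambda=2mT\Big(1+\frac{r+c+D}{\varepsilon}\Big).
$$

### A. Plans

A *plan* of length $H\in\{0,\dots,T\}$ is an array $p\in[0,1]^{H\times m}$. At step $t\le H$ after an observation, it switches on each sensor $j$ independently with probability $p_{t,j}$. At step $H+1$ it takes the safe action. The plan ends at the next observation, at time $\tau_p\le H+1$.

A plan is *deterministic* if its entries are 0 or 1. The *suffix* $p^{>t}$ is obtained by deleting the first $t$ rows. Assigning a deterministic plan to each state defines a Track-MDP policy with a description of size $O(nmT)$.

### B. Advantage of a Plan

For $g\in[-\varepsilon,D]^n$, let $h=(I-P)^{-1}g$ and $h(\dagger)=0$. We regard $h$ as a guess for the optimal cost. The *advantage* of $p$ at $u$ is

$$
\mathrm{Adv}_\alpha(u,p)=h(u)-\mathbb E_u\big[\text{cost of steps }1,\dots,\tau_p\text{ at price }\alpha c\big]-\mathbb E_u\,h(x_{\tau_p}).
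$$

Since $g=h-Ph$, optional stopping gives

$$
\mathrm{Adv}_\alpha(u,p)=G(p)-\alpha c\,U(p,p),\tag{1}
$$

where, suppressing $u$,

$$
G(p)=\mathbb E_u\sum_{t=1}^{\tau_p}\Big(g(x_{t-1})-r\,\mathbb 1\{t\ge2\}-D\sigma(x_{t-1})\mathbb 1\{t=H+1\}\Big),
$$

$$
U(a,p)=\sum_{t=1}^H|a_t|\,w_t(p),\qquad w_t(p)=\Pr\nolimits_u(\tau_p\ge t,\ x_t\ne\dagger).
$$

Thus $U(a,p)$ counts the activations of $a$ that are paid for while $p$ is running. The advantage is affine and nondecreasing in $g$.

A plan is *improving* if $\mathrm{Adv}_1(u,p)>0$ for some $u$. All these quantities can be computed in polynomial time by forward recursion. The advantage of a randomized plan is an average over its coin tosses. Fixing the coins one at a time therefore turns an improving plan into a deterministic improving plan.

## IV. The Planning Algorithm

The algorithm uses a subroutine SEARCH. Given $g$, it either returns a deterministic improving plan or certifies that

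$$
\mathrm{Adv}_\alpha(u,A)\le\varepsilon\,\mathbb E_u\tau_A\quad\text{for all $u$ and all deterministic plans $A$.}\tag{2}
$$

**Algorithm 1.**

1. For each initial state $u_0$, run the ellipsoid method over $g\in[-\varepsilon,D]^n$, calling SEARCH at each query point.
   - If SEARCH returns a plan $A$ that improves at $u$, store $A$ and cut with $\mathrm{Adv}_1(u,A)\le0$.
   - Otherwise, cut by requiring $h(u_0)$ to exceed its current value by at least $\varepsilon$.
2. Let $\mathcal L$ consist of the stored plans, their suffixes and the plan of length 0.
3. Output an optimal policy for the MDP with states $[n]$ and actions $\mathcal L$.

SEARCH rests on the following observation. If (2) fails, take a shortest violating plan $A$. None of its proper suffixes violates (2), so observing the target earlier than $A$ does cannot hurt. Each unsuccessful attempt to round a fractional plan then yields a linear inequality satisfied by $A$. These inequalities drive a second ellipsoid method.

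## V. Theoretical Results

### A. Tracking Guarantee

**Theorem 1.** *Algorithm 1 is deterministic and outputs an $(\alpha,4\varepsilon)$-optimal policy, together with its exact cost. SEARCH can be implemented to give any of the following.*

*(a) $\alpha=O(K\log\Lambda)$, in total time polynomial in $T$ and the input length.*

*(b) $\alpha=O(\log\Lambda)$, in the time of (a) multiplied by $\binom{T+K}{K}\le\min\{4mT\,2^T,(T+1)^K\}$.*

*(c) $\alpha=2T$, in the time of (b), provided the ranges are disjoint.*

**Corollary 2.** *On the sensing grid with $c\le r$ and any $T_{\max}\le\infty$, one can compute in polynomial time a policy $\pi$ such that*

$$
J^\pi(u)\le O(\log^2 n)\,J^*(u)\qquad\text{whenever }L(u)\ge2.
$$

*The factor $O(\log n)$ is achievable in quasi-polynomial time, and in polynomial time if $T_{\max}=O(\log n)$.*

The condition $L(u)\ge2$ says that the target is expected to spend at least one step in the grid after time 0. The proofs are in Appendices A to C.

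*Implication of the tracking guarantee.* For every competing policy, our cost is at most its miss cost, plus its safe sensing cost, plus $\alpha$ times its sensor cost, plus $4\varepsilon$ per step. Losses do not compound over successive detections. Neither $\alpha$ nor the running time bound depends on the lifetime or the mixing time of the target.

### B. Hardness of Planning

**Theorem 3.** *Approximating $J^*(u)$ within the following factors is NP-hard.*

*(a) Some constant greater than 1, on the sensing grid with $T_{\max}=4$ and any fixed ratio $r/c\ge1$.*

*(b) $(T_{\max}+1)/4$, on the sensing grid with any fixed $T_{\max}\ge3$ and $r/c\ge1$, assuming the Unique Games Conjecture.*

*(c) Any constant, on the sensing grid with $T_{\max}=\infty$ and $c\le r$, assuming the Unique Games Conjecture.*

*(d) A positive constant times $\log n$, for overlapping ranges with $T_{\max}=1$, $r=c$, and $m$ and $D/c$ polynomial in $n$.*

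The proof is in Appendix D. The conjecture is due to Khot [17]. A proof has been announced in [18], which would make (b) and (c) unconditional.

*Implication of the hardness results.* In (a), (b) and (d) the target has a bounded lifetime. An $(\alpha,4c)$-optimal policy therefore costs at most $\alpha J^*+O(c)$, and the reductions bound $\alpha$ as well. Hence Theorem 1(c) is tight within a factor 8, and Theorem 1(b) is tight within a constant factor for overlapping sensors.

**Remark 1.** The hard instances have polynomially bounded costs and lifetimes, so policies for them can be evaluated by simulation. Unless NP ⊆ BPP, no reinforcement learning algorithm can get arbitrarily close to the optimal Track-MDP policy in time polynomial in $n$ on all instances.

## VI. Conclusion

Although the Track-MDP has exponential size, a policy within a polylogarithmic factor of optimal can be computed in polynomial time. For fixed $T_{\max}$, our upper and lower bounds agree up to constant factors, under the stated complexity assumptions.

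Several questions remain open. For unrestricted $T_{\max}$, we do not know whether the second logarithm is necessary in polynomial time, and on the grid we prove no lower bound that grows with $n$. Our hard targets are not confined to neighboring cells, so local motion may be easier. Finally, the algorithm assumes a known motion model and uses nested ellipsoid methods, and we have not evaluated it numerically.

## Appendix

We use the central-cut ellipsoid method in the following form.

**Lemma 4** ([19, Thm. 3.2.1]). *Let $\mathcal B\subset\mathbb R^d$ be a rational cube and let $\delta>0$ be rational. Suppose an oracle answers each rational point of $\mathcal B$ with a rational linear inequality that the point violates. The queries can be chosen so that the points of $\mathcal B$ satisfying all returned inequalities have volume less than $\delta^d$. The number and encoding length of the queries are polynomial in $d$ and the encoding lengths of $\mathcal B$ and $\delta$. The running time is polynomial in these and in the lengths of the answers.*

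Fix $g$, an initial state $u$ and a length $H$. For two plans of length $H$, define their union entrywise by $p\vee z=1-(1-p)(1-z)$. Running $p$ and $z$ with independent coins gives $\tau_{p\vee z}=\min\{\tau_p,\tau_z\}$.

**Definition 2.** An *additive payoff* is a function

$$
\Phi(p)=\mathbb E_u\sum_{t=1}^{\tau_p}\varphi_t(x_{t-1}),
$$

where the functions $\varphi_t:[n]\to\mathbb R$ do not depend on $p$. For $t\in[H]$ and $x\in[n]$, let $W^p_t(x)$ be the expected payoff of steps $t+1,\dots,\tau_p$ when $p$ continues from $x_t=x$ after a miss. We call $p$ *regular* for $\Phi$ if all $W^p_t(x)\le0$. The *marginal values* of $p$ are

$$
\gamma^p_{t,j}=-\sum_{x\in C_j}\Pr\nolimits_u(\tau_p>t,\ x_t=x)\,W^p_t(x).
$$

Both $W^p$ and $\gamma^p$ are computable in polynomial time, and $\gamma^p\ge0$ when $p$ is regular. The functions $G$ and $\mathbb E_u\tau_p$ are additive. So is each $w_t$, since $w_t(p)=\mathbb E_u[\mathbb 1\{\tau_p\ge t\}\sigma(x_{t-1})]$. Hence $U(a,\cdot)$ is additive for fixed $a$.

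**Lemma 5.** *If $p$ is regular for $\Phi$, then for every plan $z$,*

$$
0\le\Phi(p\vee z)-\Phi(p)\le\gamma^p\cdot z,\tag{3}
$$

$$
\gamma^{p\vee z}\cdot z\le\Phi(p\vee z)-\Phi(p).\tag{4}
$$

*The upper bound in (3) is an equality if the ranges are disjoint and $z$ has at most one nonzero row.*

*Proof.* Put

$$
\omega_t(x)=\Pr\nolimits_u(\tau_z\ge t,\ \tau_p>t,\ x_t=x),\quad \xi_t(x)=\prod_{j:x\in C_j}(1-z_{t,j}),\quad \bar z_t(x)=\sum_{j:x\in C_j}z_{t,j}.
$$

The two payoffs differ only on the events $\{\tau_z=t<\tau_p,\ x_t=x\}$, which have probability $\omega_t(x)(1-\xi_t(x))$. By the Markov property,

$$
\Phi(p\vee z)-\Phi(p)=\sum_{t,x}\omega_t(x)\,(1-\xi_t(x))\,(-W^p_t(x)).\tag{5}
$$

Every term is nonnegative. Also $1-\xi_t(x)\le\bar z_t(x)$ and $\omega_t(x)\le\Pr_u(\tau_p>t,x_t=x)$. This proves (3). In the stated special case, both bounds are equalities in the nonzero row.

Applying (5) from each starting point $(t,x)$ shows that $W^{p\vee z}\ge W^p$. Next, $\xi_t(x)\bar z_t(x)$ is at most the probability that $z$ switches on exactly one sensor covering $x$, so it is at most $1-\xi_t(x)$. Therefore

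$$
\gamma^{p\vee z}\cdot z=\sum_{t,x}\omega_t\,\xi_t\,\bar z_t\,(-W_t^{p\vee z})\le\sum_{t,x}\omega_t\,\xi_t\,\bar z_t\,(-W^p_t)\le\sum_{t,x}\omega_t\,(1-\xi_t)\,(-W^p_t).
$$

By (5), this is (4). ∎

**Definition 3.** A deterministic plan $A$ of length $H$ is a *witness* at $u$ if

$$
G(p\vee A)-\alpha c\,U(A,p\vee A)\ge\varepsilon\quad\text{for every plan $p$ of length $H$.}\tag{6}
$$

**Lemma 6.** *If (2) fails, there is a witness for some $u$ and some $H\le T$.*

*Proof.* Among all pairs $(u,A)$ violating (2), choose one with $A$ of minimum length. Consider the additive payoff

$$
\Phi(p)=G(p)-\alpha c\,U(A,p)-\varepsilon\,\mathbb E_u\tau_p.
$$

By (1), $\Phi(A)>0$. By minimality,

$$
W^A_t(x)=\mathrm{Adv}_\alpha(x,A^{>t})-\varepsilon\,\mathbb E_x\tau_{A^{>t}}-r\le0
$$

for all $t\in[H]$ and $x$. So $A$ is regular, and (3) gives $\Phi(A\vee p)>0$ for every $p$. Every plan runs for at least one step, so (6) follows. ∎

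To *test* a plan, we compute $\mathrm{Adv}_1$ from every state for the plan and for each of its suffixes. If a value is positive, SEARCH has found an improving plan and stops. Otherwise the test *fails*.

**Lemma 7.** *Fix a plan $z$ and a number $\beta\ge1$, and let $F(p)=G(p)-\beta c\,U(z,p)$. If $p\le\beta z$ and the test of $p$ fails, then $F(p)\le0$ and $p$ is regular for $F$.*

*Proof.* At each step $F$ charges at least the expected sensor cost of $p$. Hence $F(p)\le\mathrm{Adv}_1(u,p)\le0$ and $W^p_t(x)\le\mathrm{Adv}_1(x,p^{>t})-r\le0$. ∎

### A. Rounding a Fractional Plan

Let $\bar\tau=\min\{\tau_p,\zeta-1,H\}$. For $t\in[H]$ we have $w_t(p)=\Pr_u(\bar\tau\ge t)$, so

$$
U(a,p)=\mathbb E_u\,S_{\bar\tau}(a).\tag{7}
$$

Given $\beta$, call an affine function $f$ a *cut at $z$* if $f(z)<\varepsilon/2$ and $f\ge-4\beta\Lambda\varepsilon$ on $[0,1]^{H\times m}$. We will use the bounds

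$$
G(p)\ge-\Lambda\varepsilon,\qquad 0\le c\,U(a,p)\le\Lambda\varepsilon/2,\tag{8}
$$

which hold for all plans $a$ and $p$ by the definition of $\Lambda$.

**Lemma 8.** *Let $\kappa\ge1$ be an integer. Let $\beta$ be the least positive integer with $2^{(\beta-1)/(4\kappa)}>12\kappa\beta\Lambda$, and let $\alpha=4\beta=O(\kappa\log(\kappa\Lambda))$. Given a plan $z$, one can find in polynomial time either an improving plan or a cut $f$ at $z$ such that $f(A)\ge\varepsilon$ for every witness $A$ with $S(A)\le\kappa S(z)$.*

*Proof.* **Step 1: checkpoints.** Put $s_0=0$. Let $s_i$ be the first $t\le H$ with $S_t(z)>2S_{s_{i-1}}(z)$, for as long as such a $t$ exists. Define

$$
U'(a,p)=\sum_{i\ge1}\big(S_{s_i}(a)-S_{s_{i-1}}(a)\big)\,w_{s_i}(p),\qquad \Psi(p)=U'(z,p).
$$

This is (7) with $\bar\tau$ rounded down to a checkpoint. Hence

$$
U'(a,p)\le U(a,p),\qquad U(z,p)\le2\Psi(p).\tag{9}
$$

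If $S(A)\le\kappa S(z)$, then

$$
S_{s_i}(A)-S_{s_{i-1}}(A)\le\kappa S_{s_i}(z)\le2\kappa\big(S_{s_i}(z)-S_{s_{i-1}}(z)\big).
$$

Since $w_t(p\vee A)\le w_t(p)$, it follows that

$$
U'(A,p)-U'(A,p\vee A)\le2\kappa\big(\Psi(p)-\Psi(p\vee A)\big).\tag{10}
$$

**Step 2: rounding.** For $i=0,\dots,\beta$, test the plan $p^i=1-(1-z)^i$, with $p^0=0$. These plans satisfy $p^i\le\beta z$ and $p^i=p^{i-1}\vee z$. Suppose all the tests fail.

With $F$ as in Lemma 7, put $\Phi=F-2\kappa\alpha c\,\Psi$. By that lemma $F(p^i)\le0$. The per-step payoffs of $\Psi$ are nonnegative, so each $p^i$ is also regular for $\Phi$. Let $\gamma^i$ be its marginal values for $\Phi$, and define

$$
f_i(a)=F(p^i)+2\beta c\,\Psi(p^i)+\gamma^i\cdot a-\alpha c\,U'(a,p^i).
$$

By (8) and (9), $f_i\ge-(1+\beta/2+2\beta)\Lambda\varepsilon\ge-4\beta\Lambda\varepsilon$ on the unit cube.

**Step 3: each $f_i$ is valid.** Let $A$ be a witness with $S(A)\le\kappa S(z)$. Write $p=p^i$ and $p'=p\vee A$. Then

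$$
\begin{aligned}
\varepsilon&\le F(p')+\beta c\,U(z,p')-\alpha c\,U(A,p')\\
&\le F(p')+2\beta c\,\Psi(p)-\alpha c\,U'(A,p')\\
&\le F(p')+2\beta c\,\Psi(p)-\alpha c\,U'(A,p)+2\kappa\alpha c\big(\Psi(p)-\Psi(p')\big)\\
&=F(p)+\big(\Phi(p')-\Phi(p)\big)+2\beta c\,\Psi(p)-\alpha c\,U'(A,p)\\
&\le f_i(A).
\end{aligned}
$$

The first line is (6). The second uses (9) and $\Psi(p')\le\Psi(p)$. The third uses (10), and the last uses (3).

**Step 4: some $f_i$ is a cut.** Suppose that $f_i(z)\ge\varepsilon/2$ for all $i$. Let $\Gamma_i=-\Phi(p^i)\ge0$. Since $\alpha=4\beta$ and $F(p^i)\le0$,

$$
\frac\varepsilon2\le f_i(z)=F(p^i)-\frac{\alpha c}{2}\Psi(p^i)+\gamma^i\cdot z\le-\frac{\Gamma_i}{4\kappa}+\gamma^i\cdot z.
$$

For $i\ge1$, inequality (4) gives $\gamma^i\cdot z\le\Gamma_{i-1}-\Gamma_i$. Thus

$$
\frac\varepsilon2+\Big(1+\frac1{4\kappa}\Big)\Gamma_i\le\Gamma_{i-1}.
$$

By (8), $\Gamma_0\le(1+\beta/2+4\kappa\beta)\Lambda\varepsilon\le6\kappa\beta\Lambda\varepsilon$. Since $(1+\frac1{4\kappa})^{4\kappa}\ge2$, we obtain

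$$
\frac\varepsilon2\le\Gamma_{\beta-1}\le2^{-(\beta-1)/(4\kappa)}\,6\kappa\beta\Lambda\varepsilon<\frac\varepsilon2,
$$

a contradiction. ∎

**Lemma 9.** *Suppose the ranges are disjoint, and let $\beta=T$ and $\alpha=2T$. Given a plan $z$, one can find in polynomial time either an improving plan or a cut $f$ at $z$ such that $f(A)\ge\varepsilon$ for every witness $A$ with $S(z)\le2S(A)$.*

*Proof.* Let $B_{t,j}=\mathbb 1\{z_{t,j}\ge1/T\}$. Let $z^{(t)}$ have entries $Tz_{t,j}(1-B_{t,j})$ in row $t$ and zeros elsewhere. Test $B$ and each $B\vee z^{(t)}$. All these plans are at most $Tz$. Suppose the tests fail.

Let $F$ be as in Lemma 7, let $\gamma$ be the marginal values of $B$ for $F$, and put $f(a)=F(B)+\gamma\cdot a$. Note that $\gamma_{t,j}=0$ when $B_{t,j}=1$. Lemma 7 and the equality case of Lemma 5 give

$$
F(B)+T\sum_j\gamma_{t,j}z_{t,j}=F(B\vee z^{(t)})\le0.
$$

Sum over $t\le H$ and divide by $T$. Since $H\le T$ and $F(B)\le0$, we get $f(z)\le0$. The lower bound on $f$ follows from (8).

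If $S(z)\le2S(A)$, then $U(z,\cdot)\le2U(A,\cdot)$ by (7). For such a witness, (6) and (3) give $\varepsilon\le F(B\vee A)\le f(A)$. ∎

### B. Proof of Theorem 1

#### 1) Implementation of SEARCH

SEARCH considers every $u$ and every $H\le T$. By Lemma 6, it suffices to find an improving plan whenever a witness exists. We first test the zero plan, which is improving if it is a witness. We may then assume that $H\ge1$ and that all witnesses are nonzero.

An *envelope* is a nondecreasing sequence $M_1,\dots,M_H$ with values in $\{0,1,2,4,\dots,2^{K-1}\}$. There are at most $\binom{T+K}{K}$ envelopes. The envelope *of* a deterministic plan $A$ rounds each $S_t(A)$ up to the next allowed value. It satisfies $S(A)\le M\le2S(A)$, and $M_t+1\le2S_t(A)$ whenever $M_t\ge1$.

Let $\delta=1/(10\beta\Lambda)$. For a point $a$ of the unit cube $[0,1]^d$, let $\mathcal C(a)=(1-\delta)a+\delta[0,1]^d$. This is a subcube of volume $\delta^d$. The lower bound in the definition of a cut gives

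$$
f(a)\ge\varepsilon\quad\Longrightarrow\quad f\ge\varepsilon/2\ \text{ on }\mathcal C(a).\tag{11}
$$

Given $M$ and $\kappa$, apply Lemma 4 on $[0,1]^{H\times m}$ with the following oracle. If the query $z$ violates $\kappa S(z)\ge M$, return a violated inequality of this system. Otherwise apply Lemma 8, and either stop with an improving plan or return $f\ge\varepsilon/2$.

If the run ends without an improving plan, let $\mathcal P$ be the set of points of the unit cube with $f\ge\varepsilon$ for all the cuts generated. This polytope has two properties.

- **(P1)** It contains every witness with $S(A)\le M$. This follows from Lemma 8, since $M\le\kappa S(z)$ whenever a cut was generated.
- **(P2)** It contains no point $a$ with $\kappa S(a)\ge2M$. Otherwise, by (11) and $\delta\le1/2$, all of $\mathcal C(a)$ would satisfy every returned inequality, contrary to Lemma 4.

**Part (b).** Take $\kappa=4$ and make one run for each envelope. If $M$ is the envelope of a witness, that witness contradicts (P1) or (P2). So this run finds an improving plan.

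**Part (a).** Take $\kappa=4K$, so that $\alpha=O(K\log\Lambda)$. We maintain an envelope $M$ with $S(A)\le M$ for all witnesses, starting from $M\equiv2^{K-1}$. If $M\equiv0$, there is no witness. Otherwise make one run, and suppose it finds no improving plan. If $\mathcal P$ is empty, there is no witness.

Call $t$ a *jump* if $M_t>M_{t-1}$, where $M_0=0$. There are at most $K$ jumps. For each jump $t$, maximize $S_t(a)$ over $\mathcal P$ by linear programming. If every maximum were at least $M_t/2$, the average of the maximizers would satisfy $S(a)\ge M/(2K)$, contrary to (P2).

Hence some jump $t$ has maximum below $M_t/2$. Replace $M_t$ by $\lfloor M_t/2\rfloor$. The result is an envelope because $t$ was a jump, and it still bounds every witness by (P1). There are at most $HK$ such updates.

**Part (c).** For each nonzero envelope $M$, fix the rows with $M_t=0$ to zero and apply Lemma 4 to the remaining coordinates. If the query violates $S_t(z)\le M_t+1$, return that inequality. Otherwise apply Lemma 9, and either stop or return $f\ge\varepsilon/2$.

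Suppose $M$ is the envelope of a witness $A$. Every cut is then generated at a point with $S(z)\le2S(A)$, so $f(A)\ge\varepsilon$. By (11) and $\delta mT\le1$, the cube $\mathcal C(A)$ satisfies every returned inequality. By Lemma 4, the run must stop with an improving plan.

#### 2) Condition (2) gives a lower bound

We claim that (2) implies

$$
h\le J^*_\alpha+2\varepsilon L.\tag{12}
$$

By conditioning on the random seed, it suffices to consider a deterministic policy $\pi$.

If $T<T_{\max}+1$, modify $\pi$ to take the safe action after any $T$ consecutive misses. The safe action reveals the state, so the controller can compute what $\pi$ would have observed and continue simulating it. The added cost is at most $D\zeta/(T+1)\le\varepsilon\zeta$.

Between consecutive observations, the policy now follows a deterministic plan of length at most $T$. Apply (2) to each of the first $i$ such segments, add the inequalities, and let $i\to\infty$. The remaining term in $h$ vanishes because $h$ is bounded and $\zeta$ is finite. Thus $h(u)$ is at most the cost of the modified policy at price $\alpha c$, plus $\varepsilon L(u)$. This proves (12).

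#### 3) The output policy

The MDP with action set $\mathcal L$ is a stochastic shortest path problem of polynomial size in which every policy terminates. Its optimal cost $h_{\mathcal L}$ and an optimal stationary policy can be found by linear programming [20].

Put $g_{\mathcal L}=(I-P)h_{\mathcal L}$. For this vector, Bellman's equation says that $\mathrm{Adv}_1(u,A)\le0$ for all $u$ and all $A\in\mathcal L$, with equality for the plan chosen at $u$.

We check that $0\le g_{\mathcal L}\le D$. The plan of length 0 gives $g_{\mathcal L}(u)\le D\sigma(u)$, with equality if it is chosen. If the chosen plan $A$ is longer, then

$$
0=g_{\mathcal L}(u)-c|A_1|\sigma(u)+\sum_{x\text{ not seen by }A_1}P_{ux}\big(\mathrm{Adv}_1(x,A^{>1})-r\big)\le g_{\mathcal L}(u),
$$

because $A^{>1}\in\mathcal L$.

Run Step 1 of Algorithm 1 with $\delta=\varepsilon$ in Lemma 4, and fix $u_0$. The cube $g_{\mathcal L}-[0,\varepsilon]^n$ lies in $[-\varepsilon,D]^n$. It satisfies every cut from a stored plan, since advantages are nondecreasing in $g$.

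By Lemma 4, some point $g''$ of this cube violates a cut made at a query $g'$ where (2) was certified. For the corresponding vectors $h''$ and $h'$, this means $h''(u_0)<h'(u_0)+\varepsilon$. Using $(I-P)^{-1}\mathbf 1=L\ge1$ and (12),

$$
h_{\mathcal L}(u_0)\le h''(u_0)+\varepsilon L(u_0)\le J^*_\alpha(u_0)+4\varepsilon L(u_0).
$$

The output obeys the safe sensing constraint because $T\le T_{\max}+1$. SEARCH is called polynomially many times on inputs of polynomial length, which gives the stated running times. ∎

### C. Proof of Corollary 2

Suppose first that $r\le nc$, and take $\varepsilon=c$. Then $T\le n$ and $\Lambda=O(n^3)$. Every step with $x_t\ne\dagger$ costs at least $c$, so $J^*(u)\ge c(L(u)-1)\ge cL(u)/2$. An $(\alpha,4c)$-optimal policy therefore costs at most $(\alpha+8)J^*(u)$. Now apply Theorem 1(a) or 1(b).

Suppose instead that $r>nc=D$. Let $\ell(x)$ be the least expected cost of one step when the previous state $x$ is known. It is attained by the set $\{y:rP_{xy}>c\sigma(x)\}$. Every policy costs at least $\mathbb E_u\sum_{t<\zeta}\ell(x_t)$.

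Use this set after each observation, and the safe action after each miss. Each safe action costs less than the miss before it, so the total is at most $2J^*(u)$. ∎

### D. Proof of Theorem 3

#### 1) A blocking problem

Fix integers $2\le k\le b$. An instance consists of a loopless digraph on a set $V$ of $N$ vertices, and subsets $V_1,\dots,V_b\subseteq V$.

A *route* is a sequence $v_0,\dots,v_b$ in which each round $t$ is either a *wait*, with $v_t=v_{t-1}$, or a *move* along an edge to $v_t\in V_t$. A route is *long* if it has at least $k$ moves, and *short* otherwise. A set $Y\subseteq[b]\times V$ *blocks* a route if it contains $(t,v_t)$ for some move $t$. Let $\mathrm{opt}\le bN$ be the least size of a set that blocks all long routes.

**Lemma 10.** *For large $N$, one can construct in polynomial time sensing grid instances with $c=1$ and the following properties.*

*(i) $T_{\max}=b$, $r\ge1$ is any fixed constant, and $(1-o(1))\,\mathrm{opt}\le J^*(u)\le\mathrm{opt}+O(1)$.*

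*(ii) $T_{\max}=\infty$, $r\ge1$, and $R\cdot\mathrm{opt}/4\le J^*(u)\le R(\mathrm{opt}+3)$ for a known integer $R$.*

*Proof.* A *cloud* is a set of $Q$ cells. Entering a cloud means moving to a uniformly random cell in it. A fixed sequence of $s$ activations therefore sees the target inside a cloud with probability at most $s/Q$, even given the sequence of clouds visited.

For each round $t$, create a cell $[t,v]$ and a cloud $\Omega(t,v)$ for every vertex $v$, and one more cloud $\Omega(t)$. Put $\theta=N^{-2b-4}$. As part of its first transition from $u$, the target draws $v_0$ uniformly. In round $t$ it does one of the following.

- It makes each permitted move to a vertex $v$ with probability $N^{-2}$, and occupies $[t,v]$.
- It waits with probability $\theta N^{-2}$, and enters $\Omega(t,v_{t-1})$.
- Otherwise it becomes a *decoy*, and passes through $\Omega(t),\dots,\Omega(b)$.

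The current cell determines the law of the next cell, so this is a time-homogeneous Markov chain. The target becomes a decoy in round 1 with probability at least $1-1/N$.

A route with $i$ moves has probability $N^{-2b-1}\theta^{b-i}$, and there are at most $N^{b+1}$ routes. Put $q=\theta^{-(b-k+1)}$. The short routes have total probability at most $1/q$. Each long route has probability at least $\mu=N^3/q$.

For the lower bounds, it suffices to consider a deterministic policy and the sequence of actions that it takes as long as it only misses.

**(i)** Take $Q=N^3$. At time $b+1$, a decoy occupies a special cell $o$ and any other target enters one more cloud. At time $b+2$ the target occupies a final cell, and then it exits. This uses $O(N^4)$ cells. Add unreachable cells until $n=q$, which is a perfect square. Then $D=q$.

For the upper bound, sense an optimal blocking set and the cell $o$, and sense nothing after the first detection. A target seen at time 1 or later exits before a safe action can be charged. So $D$ is paid only on short routes, and the cost is at most $\mathrm{opt}+2+r(b+2)$.

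For the lower bound, suppose first that the sequence makes at least $\mathrm{opt}$ activations before its safe action. With probability at least $1-1/N-bN/Q$, the target is a decoy that stays unseen until $\mathrm{opt}$ activations have been paid for.

Otherwise some long route is unblocked. With probability at least $\mu/2$, the target follows it and is not seen before the safe action, which occurs by time $b+2$. The cost is then at least $D\mu/2=N^3/2\ge\mathrm{opt}$.

**(ii)** Take $R=bq^2$ copies of the first $b$ rounds, with $Q=RN^3$ and $r=q^2$. The target picks a copy uniformly. Decoys exit at time $b+1$. Any other target spends the next $bq$ steps in *dens* and then exits. There is a separate den of $q$ cells for each copy and each of these steps, and the target's cell in a den is uniform. Add unreachable cells to make $n$ a square. We count a safe action as $n$ activations.

For the upper bound, sense an optimal blocking set in every copy until the target is seen. If it is still unseen after round $b$, sense all $R$ dens at time $b+1$. Once its copy is known, follow it through its dens. The costs are as follows.

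- Blocking costs at most $R\cdot\mathrm{opt}$.
- Misses cost at most $rb=R$.
- Sensing all dens is charged only on short routes, so it costs at most $Rq/q=R$ in expectation.
- Following the target costs at most $bq^2=R$.

For the lower bound, suppose first that the sequence makes at least $R\cdot\mathrm{opt}/2$ activations in the first $b$ steps. The decoy argument gives cost at least $R\cdot\mathrm{opt}/4$.

Otherwise at least $R/2$ copies contain an unblocked long route. In each of them, the target reaches the dens unseen with probability at least $\mu/(2R)$. After at most $Rq/4$ further activations, it is therefore in a den and still unseen with probability at least

$$
\frac{\mu}{2R}\Big(\frac R2-\frac{Rq/4}{q}\Big)=\frac\mu8.
$$

With at least this probability, the policy either pays for more than $Rq/4$ activations or misses $bq$ times at cost $rbq=Rq$. Its cost is at least $\mu Rq/32=RN^3/32\ge R\cdot\mathrm{opt}$. ∎

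#### 2) Part (a)

Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant greater than 1 [21]. Color such a graph greedily with four colors, and let $V_t$ be color class $t$. Direct each edge toward the higher color. Add a source vertex, in no $V_t$, with an edge to every other vertex. Take $b=4$ and $k=2$.

Each long route moves to both ends of some edge of the cubic graph. Each such edge gives a long route with no other moves. Hence $\mathrm{opt}$ is the vertex cover number, which is at least $(N-1)/2$. Lemma 10(i) completes the proof.

#### 3) Parts (b) and (c)

Svensson [16, Thm. 1.1] proves the following under the Unique Games Conjecture. For every $k\ge2$ and $\eta>0$, it is NP-hard to distinguish two cases for an acyclic digraph on $N$ vertices.

- **Yes:** deleting some set of at most $(1/k+\eta)N$ vertices leaves no path on $k$ vertices.
- **No:** every set of $\eta N$ vertices contains a path on $N^{1-\eta}$ vertices.

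Fix $b\ge3$, and take $k=\lceil b/2\rceil$ and $V_t=V$ for all $t$. In the Yes case, blocking the deleted vertices in every round gives $\mathrm{opt}\le b(1/k+\eta)N$.

In the No case, let $Y$ block all long routes. For each round $t$, consider the vertices $v$ with $(t,v)\notin Y$. Greedily select disjoint paths among them, each with at least $N^{1-\eta}$ vertices, until fewer than $\eta N$ of these vertices remain. At most $N^\eta$ paths are selected.

Place one token on each vertex of $V$. In round $t$, a token on a path selected for that round advances along it, or is discarded if it is at the end. All other tokens wait. The tokens always occupy distinct vertices. Hence at most $bN^\eta$ tokens are discarded, and there are at most $|Y|+b\eta N$ waits in total.

Each surviving token traces an unblocked route, so it waits at least $b-k+1$ times. Therefore

$$
|Y|\ge(b-k+1)(N-bN^\eta)-b\eta N.
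$$

As $N\to\infty$ and $\eta\to0$, the ratio between the bounds in the two cases tends to

$$
\frac{k(b-k+1)}{b}\ge\frac{b+2}{4}>\frac{b+1}{4}.
$$

Lemma 10(i) gives part (b). Lemma 10(ii), with $b$ an arbitrarily large constant, gives part (c).

#### 4) Part (d)

Set cover with $N$ elements and polynomially many sets is NP-hard to approximate within $\frac12\ln N$ [22]. Make each element a state and each set a sensor range. The target moves to a uniformly random element, then passes through two states that lie in no range, and then exits. Take $r=c=1$, $D=N^2$ and $T_{\max}=1$.

Let $\mathrm{opt}\le N$ be the minimum size of a cover. Sensing a minimum cover at time 1 and nothing afterwards costs $\mathrm{opt}+2$.

Any cover costs at least $\mathrm{opt}$. If the first action is not a cover, the safe action is charged with probability at least $1/N$, at expected cost at least $N$. Thus $\mathrm{opt}\le J^*(u)\le3\,\mathrm{opt}$, and approximating $J^*(u)$ within $\frac16\ln N$ is NP-hard. ∎
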